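# Sharp Convergence Exponents for Fischer–Burmeister Non-Interior Continuation in Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-interior continuation algorithms for second-order cone programming are fast near a nonsingular solution. We determine the worst-case speed of two types of them, built on the symmetrically perturbed Fischer–Burmeister function, when only strict feasibility and full row rank are assumed.

The first type takes damped Newton steps under a monotone Armijo test, with a smoothing target and a linear-solve error of second order in the residual. For every $\delta>0$ we give one fixed program, and starting points arbitrarily near its unique solution, from which every admissible choice of step lengths needs $\Omega(\varepsilon^{-1+\delta})$ iterations to reach residual $\varepsilon$. With the usual perturbation, suitably short steps need $O(\varepsilon^{-1-\delta})$ iterations on every program.

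The second type follows the smoothing path by straight segments inside a neighborhood of prescribed width. If the perturbation has order $\mu^a$, where $\mu$ is the smoothing parameter and $1\le a\le2$, the worst-case exponent is exactly $1-a/2$. The usual choice $a=1$ gives the exponent $1/2$. In this range, only $a=2$ allows linear convergence on every program.

**Keywords:** Second-order cone programming; non-interior continuation; Fischer–Burmeister function; iteration complexity; lower bound.

## 1. Introduction

A second-order cone program (SOCP) and its dual are

$$\min\{c^Tx: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in K\},\tag{1}$$

where $K$ is a product of $r$ cones $\{(x_0;\bar x):x_0\ge\|\bar x\|\}$. We work under the following assumption.

**ASSUMPTION 1.1** Both problems in (1) are strictly feasible, and $A$ has full row rank.

An optimal triple $(x^*,y^*,s^*)$ then exists, and we put $R=\|x^*-s^*\|$. Interior-point methods converge linearly under this assumption alone [10].

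Non-interior continuation algorithms replace the optimality conditions by a smoothed equation $G(z)=0$ and apply Newton steps without keeping the iterates in $K$ [2–5]. Many of them mix $x$ and $s$ by a symmetric perturbation proportional to the smoothing parameter [1, 6, 7]. Fang [1] gives an inexact algorithm of this kind and announces global linear and local quadratic convergence. The rate theorem there assumes a nonsingular generalized Jacobian at the solution, and the linear rates in [2, 3] also rest on bounds for inverse Jacobians.

Less is known without such conditions. Hotta, Inaba and Yoshise [8] obtained a bound of order $\varepsilon^{-6}\log(1/\varepsilon)$ for monotone linear complementarity problems. Dai, Diao, Liu and Zhang [9] recently obtained the short-step interior-point bound for a path-following method on symmetric cones. Both use the Chen–Harker–Kanzow–Smale (CHKS) function without the symmetric perturbation. These results leave open whether the usual line-search algorithms converge linearly under Assumption 1.1, and what the perturbation costs. We answer both questions.

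(i) **Line search is sublinear, with exponent one.** Algorithm 4.1 below contains the scheme of [4], and the algorithm of [1] with forcing terms $O(\|G\|)$, when they start with $Ax=b$. On a fixed SOCP and from suitable starting points, all its runs need $\Omega(\varepsilon^{-1+\delta})$ iterations (Theorem 6.1). This holds for the Fischer–Burmeister (FB) and CHKS functions, perturbed or not. For the function of [1], suitable step lengths attain $O(\varepsilon^{-1-\delta})$ on every SOCP satisfying Assumption 1.1 (Theorem 5.1).

(ii) **Nonsingularity does not give a polynomial bound.** There are nonsingular programs with nine variables on which Algorithm 4.1, from one fixed starting point, needs exponentially many iterations in the number of bits of the data and the accuracy (Corollary 6.1).

(iii) **Path following has a threshold.** With a perturbation of order $\mu^a$, $1\le a<2$, straight-step path following in a neighborhood of prescribed width has worst-case exponent $1-a/2$ (Theorems 5.2 and 6.2). For $a=2$, $O((\sqrt r+R)\log(1/\varepsilon))$ inexact FB Newton steps suffice.

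We know of no earlier fixed strictly feasible program on which these algorithms were shown to be sublinear. Our examples use the familiar chain of repeated squares (compare [13]), and the obstruction in (i) is a persistent form of the Maratos effect [14]. Counting segments in a neighborhood follows [15]. The choice $a=2$ makes the perturbation proportional to the complementarity gap, as in regularized interior-point methods [11, 12].

We write $x\succeq0$ for $x\in K$ and $x\succ0$ for $x\in\operatorname{int}K$. Norms are Euclidean, and $f\sim g$ means $f/g\to1$.

Section 2 contains preliminaries and Section 3 treats the smoothing function. Section 4 states the algorithms. Section 5 proves the upper bounds, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Preliminaries

We use the standard matrix model of the Jordan algebra of $K$. For each cone choose real symmetric traceless matrices $J_j$ that anticommute and satisfy $J_j^2=I$. Identify $(x_0;x_1;\dots)$ with $x_0I+\sum_jx_jJ_j$. In dimension three we take

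$$(x_0;x_1;x_2)=\begin{pmatrix}x_0+x_1&x_2\\x_2&x_0-x_1\end{pmatrix}.\tag{2}$$

A vector thus becomes a block diagonal matrix, which is positive semidefinite exactly when the vector lies in $K$. The Jordan product is $x\circ s=L_xs=(xs+sx)/2$, and its identity $e$ has norm $\sqrt r$.

Also $\langle x,s\rangle=x^Ts=\operatorname{Tr}(xs)$, where $\operatorname{Tr}$ adds the normalized traces of the blocks. We extend the norm to all block diagonal matrices by $\|Y\|^2=\operatorname{Tr}(Y^TY)$. The eigenvalues of a vector $f$ have modulus at most $\sqrt2\|f\|$.

For $p\succ0$ put $\|f\|_p=\|p^{-1/2}fp^{-1/2}\|$. The matrix inside the norm again represents a vector, so $\pm f\preceq\sqrt2\|f\|_p\,p$.

**LEMMA 2.1** Let $p\succ0$.

(i) $\|L_p^{-1}f\|\le\|f\|_p$.

(ii) If $p\preceq Cw$ with $C>0$, then $\|f\|_w\le C\|f\|_p$.

(iii) If $p\circ q\succeq\mu^2e$, then $q\succeq\mu^2p^{-1}$ and $\langle f,L_p^{-1}L_qf\rangle\ge\mu^2\|f\|_p^2$.

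*Proof.* In an eigenbasis of $p$, the map $L_p^{-1}$ divides the $(i,j)$ entry by $(p_i+p_j)/2\ge\sqrt{p_ip_j}$. This gives (i). For (ii), the operator norm of $w^{-1/2}p^{1/2}$ is at most $\sqrt C$.

For (iii) put $q'=q-\mu^2p^{-1}$. Then $p\circ q'\succeq0$, and testing this on eigenvectors of $q'$ gives $q'\succeq0$. With $f=p\circ g$,

$$\langle f,L_p^{-1}L_{q'}f\rangle=\tfrac12\operatorname{Tr}(q'gpg)+\tfrac12\operatorname{Tr}\big(g^2(p\circ q')\big)\ge0.$$

This positivity argument is known from interior-point theory [16]. Finally, $L_p^{-1}L_{p^{-1}}f=p^{-1}fp^{-1}$. ∎

## 3. The smoothing function and its properties

Fix $a\in[1,2]$. For $z=(\mu,x,y)$ with $\mu>0$, put $s=c-A^Ty$, $h=x-s$, and

$$\kappa=\frac{\mu^a}{1+\mu^a},\qquad u=x-\kappa h,\qquad v=s+\kappa h,\qquad w=\sqrt{u^2+v^2+2\mu^2e}.$$

Define

$$\Phi=u+v-w,\qquad G(z)=(\mu;\ Ax-b;\ \Phi).\tag{3}$$

For $a=1$, $\Phi$ is the function (14) of [1].

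There are two *variants*, which may be combined. The unperturbed variant sets $\kappa=0$. The CHKS variant sets $w=\sqrt{(u-v)^2+4\mu^2e}$. Lemma 3.1 and Theorem 6.1 cover them as well.

In every case $w$ is Lipschitz in $(u,v,\mu)$, because $Y\mapsto(Y^TY)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm [17]. A dot denotes the derivative along a direction $\Delta z$.

**LEMMA 3.1** Put $E=\Phi$, $\chi=1/2$ in the FB case, and $E=\Phi/2$, $\chi=0$ in the CHKS case. Then $p=u-E$ and $q=v-E$ lie in $\operatorname{int}K$, and

$$p\circ q=\mu^2e+\chi E^2,\tag{4}$$

$$q\circ\dot p+p\circ\dot q=2\mu\dot\mu e+2\chi E\circ\dot E.\tag{5}$$

*Proof.* In the FB case, $p=w-v$ and $q=w-u$. They are positive definite by monotonicity of the matrix square root. Both sides of (4) equal $w^2-w\circ(u+v)+u\circ v$. In the CHKS case, $p$ and $q$ are the commuting elements $(w\pm(u-v))/2$. Differentiating (4) gives (5). ∎

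**LEMMA 3.2** Let $0<\mu\le1$, $Ax=b$ and $A\Delta x=0$.

(i) We have $\|\dot u+\dot v\|=\|\Delta h\|$ and
$$\langle\dot u,\dot v\rangle\ge\tfrac14\kappa\|\Delta h\|^2-2\dot\kappa^2\|h\|^2/\kappa .$$

(ii) If $p',q'\in K$ and $D=\|p'-u\|+\|q'-v\|$, then
$$\tfrac12\kappa\|h\|^2\le\kappa R\|h\|+\langle p',q'\rangle+D(2\|h\|+R+D).$$

*Proof.* (i) We have $\Delta x\perp\Delta s$ and $\dot u+\dot v=\Delta x+\Delta s$. Moreover,

$$\langle\dot u,\dot v\rangle=\kappa(1-\kappa)\|\Delta h\|^2+(1-2\kappa)\dot\kappa\langle h,\Delta h\rangle-\dot\kappa^2\|h\|^2 .$$

Now use $\kappa\le1/2$ and Young's inequality.

(ii) Since $x-x^*\perp s-s^*$,

$$\langle u-x^*,v-s^*\rangle=\kappa(1-\kappa)\|h\|^2-\kappa\langle h,x^*-s^*\rangle,$$

and both factors on the left have norm at most $2\|h\|+R$. Compare this with $\langle p'-x^*,q'-s^*\rangle\le\langle p',q'\rangle$. ∎

It follows that $G'(z)$ is nonsingular. Indeed, $G'(z)\Delta z=0$ gives $\dot\mu=0$, $\dot p=\dot u$ and $\dot q=\dot v$. By (5) and Lemma 2.1(iii), $0\le\langle\dot u,\dot v\rangle\le-\mu^2\|\dot p\|_p^2$. Hence $\dot u=\dot v=0$, and so $\Delta z=0$.

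## 4. Two inexact non-interior continuation algorithms

Both algorithms solve one linear system per iteration:

$$G(z_k)+G'(z_k)\Delta z_k=(\bar\mu_k;\ 0;\ \varrho_k).\tag{6}$$

Here $\bar\mu_k\ge0$ is the smoothing target and $\varrho_k$ is the error of the solve.

**ALGORITHM 4.1** (Line search)

**Step 0** Choose $\sigma\in(0,1)$, $\gamma\ge0$, and $z_0$ with $\mu_0>0$ and $Ax_0=b$.

**Step 1** Find $\Delta z_k$ satisfying (6) with $\bar\mu_k+\|\varrho_k\|\le\gamma\|G(z_k)\|^2$.

**Step 2** Choose any $\theta_k\in(0,1]$ for which $z_{k+1}=z_k+\theta_k\Delta z_k$ has $\mu_{k+1}>0$ and

$$\|G(z_{k+1})\|\le(1-\sigma\theta_k)\|G(z_k)\|.\tag{7}$$

Return to Step 1.

A *run* is any sequence produced in this way. The step lengths may be found by backtracking or by any other rule.

**ALGORITHM 4.2** (Path following)

**Step 0** Choose $\beta>0$. Put $\mu_0=1$ and solve the linear equations $Ax_0=b$, $x_0+c-A^Ty_0=2e$.

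**Step 1** Put $\theta_k=\beta/(\sqrt r+\sqrt{\kappa_k}\,\|h_k\|/\mu_k)$. Find $\Delta z_k$ satisfying (6) with

$$\bar\mu_k=(1-\theta_k)\mu_k,\qquad \|\varrho_k\|\le\beta^2\mu_k^2/(\|h_k\|+\mu_k).$$

**Step 2** Put $z_{k+1}=z_k+\Delta z_k$ and return to Step 1.

Neither algorithm requires $x_k$ or $s_k$ to lie in $K$.

**DEFINITION 4.1** The neighborhood $\mathcal N_a(B)$ consists of all $z$ with $0<\mu\le1$ and $Ax=b$ for which there are $p',q'\in K$ with

$$\|p'-u\|+\|q'-v\|\le B\mu^a,\qquad\langle p',q'\rangle\le B\mu^2.$$

By Lemma 3.1, each classical neighborhood $\{Ax=b,\ \|\Phi\|\le B'\mu,\ 0<\mu\le1\}$ lies in some $\mathcal N_1(B)$.

## 5. Convergence analysis

In this section $\Phi$ is the perturbed FB function (3), and Assumption 1.1 holds.

**LEMMA 5.1** Let $a=1$ and $B>0$. There are $c_1,C>0$, depending on $B$ and the program, with the following property. If $0<\mu\le1$, $Ax=b$, $\|\Phi(z)\|\le B\mu$ and $G'(z)\Delta z=-G(z)$, then

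$$\|\Phi(z+\theta\Delta z)-(1-\theta)\Phi(z)\|\le C\theta^2\qquad(0\le\theta\le c_1\sqrt\mu).$$

*Proof.* By (4), $p\circ q=O(\mu^2)$, so Lemma 3.2(ii) gives $h=O(1)$. We have $\dot\mu=-\mu$, $\dot p=\dot u+\Phi$ and $\dot q=\dot v+\Phi$. Lemma 3.2(i) therefore gives

$$\langle\dot p,\dot q\rangle\ge\tfrac1{16}\mu\|\Delta h\|^2-O(\mu).$$

The right side of (5) is $O(\mu^2)$. Solving (5) for $\dot q$ and using Lemma 2.1(i) and (iii), we get

$$\langle\dot p,\dot q\rangle\le-\mu^2\|\dot p\|_p^2+O(\mu^2)\|\dot p\|_p.$$

The same holds with $p$ and $q$ exchanged. Hence

$$\Delta h=O(1),\qquad\|\dot p\|_p+\|\dot q\|_q=O(\mu^{-1/2}).\tag{8}$$

The values of $u,v$ at $z+\theta\Delta z$ differ from $u+\theta\dot u$, $v+\theta\dot v$ by $O(\theta^2)$. By Lipschitz continuity we may use the latter values. Let $w_\theta$ be the corresponding square root and put $Y=w+\theta\dot w$. It remains to show that $Y-w_\theta=O(\theta^2)$. Expanding the squares gives

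$$(Y+w_\theta)\circ(Y-w_\theta)=\theta^2(2\dot p\circ\dot q-\Phi^2-2\mu^2e).\tag{9}$$

Since $w\succeq\mu e$ and $p+q=w-\Phi$, we have $p,q\preceq O(1)w$. Thus $\dot w=\dot p+\dot q-\Phi$ satisfies $\|\dot w\|_w=O(\mu^{-1/2})$, and $Y\succeq w/2$ when $c_1$ is small. By Lemma 2.1(i) and (ii), it suffices to bound the last parenthesis in (9) in the norm $\|\cdot\|_w$.

Its last two terms contribute $O(\mu)$. For the first, write $w^{-1/2}\dot p\dot qw^{-1/2}$ as

$$(w^{-1/2}p^{1/2})\,(p^{-1/2}\dot pp^{-1/2})\,(p^{1/2}q^{1/2})\,(q^{-1/2}\dot qq^{-1/2})\,(q^{1/2}w^{-1/2}).$$

The outer factors are bounded, and the middle factor has norm $\langle p,q\rangle^{1/2}=O(\mu)$. By (8), the product is $O(1)$. ∎

**THEOREM 5.1** Let $a=1$ and $0<\delta\le1$, and take any $z_0$ with $0<\mu_0\le1$ and $Ax_0=b$. For all sufficiently small $c_0>0$, the choices $\bar\mu_k=0$, $\varrho_k=0$, $\theta_k=c_0\mu_k^{1+\delta}$ give a run of Algorithm 4.1. This run reaches $\|G\|\le\varepsilon$ in $O(\varepsilon^{-1-\delta})$ iterations. The constants depend on the program, on $z_0$ and on the parameters.

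*Proof.* Put $B=\|\Phi(z_0)\|/\mu_0+1$. While $\|\Phi(z_k)\|/\mu_k\le B$, Lemma 5.1 shows that a step increases this ratio by at most $2C\theta_k^2/\mu_k$. Now

$$\sum_k\theta_k^2/\mu_k=c_0\sum_k(\mu_k-\mu_{k+1})\mu_k^{\delta-1}\le c_0/\delta.$$

So the ratio never exceeds $B$ if $c_0$ is small. Test (7) holds because $C\theta_k\le(1-\sigma)\mu_k\le(1-\sigma)\|G(z_k)\|$. Finally, $\mu_{k+1}^{-1-\delta}\ge\mu_k^{-1-\delta}+c_0$ and $\|G(z_k)\|\le(1+B)\mu_k$. ∎

For Algorithm 4.2 we measure $\Phi$ in a local norm. At a point $z$, put $\hat q=\mu^2p^{-1}$ and $|f|=\|f\|_p+\|f\|_{\hat q}$.

**LEMMA 5.2** There is an absolute constant $\beta>0$ such that a step of Algorithm 4.2 preserves the condition $|\Phi|\le\beta$. Under this condition, $u,v\succ0$ and $\langle u,v\rangle\le2r\mu^2$ along the whole step.

*Proof.* All implied constants here are absolute. In an eigenbasis of $p$, let $\|Y\|_*$ be the norm of the matrix with entries $2\sqrt{p_ip_j}\,Y_{ij}/(\mu^2(p_i+p_j))$. Comparing entries gives

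$$\|\hat q\circ f\|_*=\|f\|_p,\quad\|p\circ f\|_*=\|f\|_{\hat q},\quad|f|\le2\|(p+\hat q)\circ f\|_*,\quad\|\mu^2e\|_*=\sqrt r.\tag{10}$$

We also have

$$\|f\circ g\|_*\le3\|f\|_p\|g\|_{\hat q},\qquad|\langle f,g\rangle|\le\mu^2\|f\|_p\|g\|_{\hat q}.\tag{11}$$

To see this, put $\tilde f=p^{-1/2}fp^{-1/2}$ and $\tilde g=\hat q^{-1/2}g\hat q^{-1/2}$. Then $\langle f,g\rangle=\mu^2\langle\tilde f,\tilde g\rangle$, and the weighted entries of $f\circ g$ are $(p_i(\tilde f\tilde g)_{ij}+p_j(\tilde g\tilde f)_{ij})/(p_i+p_j)$.

By (4), $\|q-\hat q\|_{\hat q}=\frac12\|\Phi^2\|_*=O(\beta^2)$, so $\hat q\preceq q\preceq2\hat q$. Testing $p-q=(1-2\kappa)h$ on eigenvectors of $p$ shows that all eigenvalues of $p$ and $\hat q$ are $O(\|h\|+\mu)$. Hence

$$|f|=O\big((\|h\|+\mu)\|f\|/\mu^2\big).\tag{12}$$

In particular $|\varrho|=O(\beta^2)$, and $\dot\Phi=\varrho-\Phi$ satisfies $|\dot\Phi|=O(\beta)$.

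The right side of (5) has $*$-norm $O(\beta)$, so $\|\dot q\|_{\hat q}=O(\beta+\|\dot p\|_p)$. Since $\dot u=\dot p+\dot\Phi$ and $\dot v=\dot q+\dot\Phi$, Lemma 2.1(iii) and (11) give

$$\langle\dot u,\dot v\rangle\le-\mu^2\|\dot p\|_p^2+O(\beta\mu^2)(\beta+\|\dot p\|_p).$$

As $|\dot\kappa|\le2\theta\kappa$, Lemma 3.2(i) bounds the left side below by $\frac14\kappa\|\Delta h\|^2-8\beta^2\mu^2$. Therefore

$$\|\dot p\|_p+\|\dot q\|_{\hat q}+\sqrt\kappa\,\|\Delta h\|/\mu=O(\beta).$$

Primes now denote values after the step. We have $u'=p+\dot p+\varrho-\psi$ and $v'=q+\dot q+\varrho+\psi$, where

$$\psi=(\kappa'-\kappa)\Delta h+(\kappa'-\kappa-\dot\kappa)h.$$

Its norm is $O(\theta\kappa\|\Delta h\|+\theta^2\kappa\|h\|)=O(\beta\theta\mu\sqrt\kappa)$, so $|\psi|=O(\beta^2)$ by (12). Thus

$$\|u'-p\|_p+\|v'-\hat q\|_{\hat q}=O(\beta).\tag{13}$$

The same estimate holds at every intermediate point of the step. Together with (11), this proves the second assertion.

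By (4) and (5),

$$(p+\dot p)\circ(q+\dot q)-\mu'^2e=-\theta^2\mu^2e+\tfrac12\Phi^2+\Phi\circ\dot\Phi+\dot p\circ\dot q.$$

Hence $Y=u'\circ v'-\mu'^2e$ satisfies $\|Y\|_*=O(\beta^2)$. By (10), (11) and (13), the map

$$F\mapsto L_{p+\hat q}^{-1}\big[Y-(u'-p)\circ F-(v'-\hat q)\circ F+\tfrac12F^2\big]$$

is a contraction of the ball $|F|\le4\|Y\|_*$ when $\beta$ is small. Its fixed point satisfies

$$(u'+v'-F)^2=u'^2+v'^2+2\mu'^2e,\qquad u'+v'-F\succ0.$$

So $F=\Phi(z')$. The new element $p'=u'-F$ has $\|p'-p\|_p=O(\beta)$, and the new local norm is therefore at most twice the old one. Thus $\Phi(z')$ has local norm $O(\beta^2)\le\beta$. ∎

**THEOREM 5.2** Let $1\le a\le2$ and $0<\varepsilon\le1/2$, and take $\beta$ from Lemma 5.2. The polygonal line through the iterates of Algorithm 4.2 lies in $\mathcal N_a(2r)$, and $\|G(z_k)\|\le2\mu_k$. The number of iterations needed to reach $\mu_k\le\varepsilon$ is

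$$O\Big(\sqrt r\log\frac1\varepsilon+\frac{R}{2-a}\,\varepsilon^{-(1-a/2)}\Big)\ \text{ if }a<2,\qquad O\Big((\sqrt r+R)\log\frac1\varepsilon\Big)\ \text{ if }a=2,$$

with absolute constants.

*Proof.* At $z_0$ we have $u=v=e$ and $\Phi=0$. So Lemma 5.2 applies at every step, and (11) gives $\|\Phi\|\le\beta\mu$. Lemma 3.2(ii) with $(p',q')=(u,v)$ gives $\|h\|\le2R+2\mu\sqrt{r/\kappa}$. Therefore $1/\theta_k=O(\sqrt r+R\mu_k^{a/2-1})$. The number of steps is at most a constant times

$$\int_{\varepsilon/2}^1\big(\sqrt r+R\mu^{a/2-1}\big)\frac{d\mu}{\mu}.\qquad∎$$

If $b$ and $c$ are scaled so that $R\le\sqrt r$, the case $a=2$ matches the short-step interior-point bound.

## 6. Worst-case examples

Let $r\ge3$ and $N=2^r$. Using (2), consider the program with $r$ three-dimensional cones

$$\min\ \tfrac12t_r\quad\text{subject to}\quad X_i=\begin{pmatrix}1&t_{i-1}\\t_{i-1}&t_i\end{pmatrix}\succeq0,\quad i=1,\dots,r.\tag{14}$$

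Its equations $(X_i)_{11}=1$ and $(X_i)_{22}=(X_{i+1})_{12}$ are independent, and its data lie in $\{0,\pm\frac12,\pm1\}$. The vectors $c-A^Ty$ have the blocks

$$S_i=\begin{pmatrix}\omega_i&-\lambda_{i-1}/2\\-\lambda_{i-1}/2&\lambda_i\end{pmatrix},\qquad\lambda_0=0,\quad\lambda_r=1.$$

Taking all $t_i=1/2$ and all free dual variables equal to $1$ verifies Assumption 1.1. The unique primal–dual solution is the point where all free variables vanish. We put $d_i=t_i-t_{i-1}^2$, and $\operatorname{tr}$ denotes the ordinary trace.

### 6.1 Line search

**THEOREM 6.1** Fix $r\ge3$, $\sigma$, $\gamma$, and the function (3) or any of its variants. For program (14), every neighborhood of $(0,x^*,y^*)$ contains a nonempty set of starting points, open relative to $\{Ax=b\}$, from which every run of Algorithm 4.1 satisfies

$$\|x_k-x^*\|\ge c_0(k+1)^{-1/(N-4)},\qquad\|G(z_k)\|\ge c_0(k+1)^{-(N-1)/(N-4)}$$

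for all $k$. The constant $c_0>0$ may depend on the starting point but not on the run.

For three cones, the error decays no faster than $k^{-1/4}$. As $r$ grows, the iteration exponent $(N-4)/(N-1)$ tends to $1$, which matches Theorem 5.1.

The proof traps the iterates in a thin layer around the parabola $t_1=t_0^2$. Newton directions are nearly tangent to it, so each step produces infeasibility. That infeasibility acts as an extra multiplier and shortens later directions, which prevents escape.

*Proof.* Put

$$t=t_0,\qquad\Lambda=t^{N-2},\qquad\eta=t^{3/4}\Lambda,\qquad\bar t_i=t^{2^i},\qquad\bar\lambda_i=2^{r-i}t^{N-2^i}.$$

Then $\bar\lambda_{i-1}=2\bar t_{i-1}\bar\lambda_i$ and $\bar\lambda_1=N\Lambda/2$. Also put

$$W_i=X_i\circ S_i,\qquad Z=\sum_{i\ge1}\|W_i\|+\sum_{i\ge2}|d_i|,\qquad B=3N^2/\sigma.$$

Let $\Omega$ be the set of points with $Ax=b$ and $0<t\le t_*$ at which all free variables $t_i,\lambda_i,\omega_i$ have modulus at most $t$, and

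$$\|G\|\le B\Lambda,\qquad0<\mu\le\eta,\qquad d_1\le t^{1/2}\Lambda,\qquad Z+td_1\le t^{1/2}\Lambda.\tag{15}$$

We show that no run leaves $\Omega$ when $t_*$ is small. All asymptotic notation refers to $t\to0$, uniformly over $\Omega$ and over admissible steps.

*Part 1: starting points.* Take $t_i=\bar t_i$, $\lambda_i=\bar\lambda_i$ for $i\ge1$, and $\omega_i=t_{i-1}\lambda_{i-1}/2$. All $d_i$ vanish. The blocks with $i\ge2$ are complementary pairs in the cone, and block 1 is within $O(t\Lambda)$ of such a pair. For small $t$ and very small $\mu>0$, the inequalities defining $\Omega$ are therefore strict.

*Part 2: the shape of a point of $\Omega$.* Let $P_i,Q_i,E_i$ be the blocks of $p,q,E$ from Lemma 3.1. Then $E_i=O(\Lambda)$ and

$$P_i=X_i-E_i+O(\eta),\qquad Q_i=S_i-E_i+O(\eta),\qquad P_i\circ Q_i=O(\Lambda^2).\tag{16}$$

Since $P_1\succ0$, we have $d_1\ge-O(\Lambda)$. So (15) gives $d_1=O(\Lambda)$ and $Z=o(\Lambda)$. As $\Lambda=o(t^{N/2})$, it follows that $t_i\sim\bar t_i$ for $i<r$, and $t_r=o(\Lambda)$.

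The entries $(1,1)$ and $(1,2)$ of $W_i=o(\Lambda)$ give

$$\omega_i=\tfrac12t_{i-1}\lambda_{i-1}+o(\Lambda),\qquad(1+d_i)\lambda_{i-1}=2t_{i-1}\lambda_i+o(\Lambda).$$

Downward induction from $\lambda_r=1$ yields $\lambda_i\sim\bar\lambda_i$ and $\omega_i=o(\Lambda)$ for all $i\ge1$.

By (16),

$$W_i=(X_i+S_i)\circ E_i+O(\eta).\tag{17}$$

Here $X_i+S_i$ is within $O(t)$ of $\operatorname{diag}(1,0)$ or of $I$. Hence $(E_i)_{11}$ and $(E_i)_{12}$ are $o(\Lambda)$.

Let $\alpha_i>0$ be the smaller eigenvalue of $P_i$, with unit eigenvector $f_i$. By (16), with a suitable sign,

$$f_i=\frac{(-t_{i-1},1)^T}{\sqrt{1+t_{i-1}^2}}+O(\Lambda),\qquad\alpha_i=d_i-(E_i)_{22}+O(\eta).\tag{18}$$

For $i\ge2$ we have $\alpha_i\operatorname{tr}Q_i\le\operatorname{tr}(P_iQ_i)=O(\Lambda^2)$ and $\operatorname{tr}Q_i\sim\bar\lambda_i\ge\Lambda/t^2$. Thus

$$\alpha_i=O(t^2\Lambda),\qquad E_i=o(\Lambda)\qquad(i\ge2).\tag{19}$$

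For $i=1$, (15) and (18) give $(E_1)_{22}\le o(\Lambda)$. Define

$$\ell=(Q_1)_{22}/\bar\lambda_1=1-(E_1)_{22}/\bar\lambda_1+o(1).$$

Every other entry of $E$ is $o(\Lambda)$, so

$$1-o(1)\le\ell=O(1),\qquad\|G\|\le2\ell\bar\lambda_1=N\ell\Lambda.\tag{20}$$

Put $\ell_1=\ell$ and $\ell_i=1$ for $i\ge2$. Suppressing the block index on $P$ and $Q$, we obtain

$$\begin{gathered}P_{11}\sim1,\qquad P_{12}\sim\bar t_{i-1},\qquad P_{22}\sim\bar t_i\ \ (i<r),\qquad P_{22}=o(\Lambda)\ \ (i=r),\\ Q_{11}=o(\Lambda),\qquad Q_{22}\sim\ell_i\bar\lambda_i,\qquad Q_{12}\sim-\ell_i\bar t_{i-1}\bar\lambda_i.\end{gathered}\tag{21}$$

The last relation comes from $P_{12}\operatorname{tr}Q+Q_{12}\operatorname{tr}P=O(\Lambda^2)$.

*Part 3: the Newton direction.* A superscript $+$ denotes a value at $z+\Delta z$. Put

$$T_i=t_i^+/\bar t_i\quad(i<r),\qquad M_i=\lambda_i^+/\bar\lambda_i,$$

so that $M_0=0$ and $M_r=1$. Let $\Gamma\ge1$ be the largest modulus among the $T_i$, the $M_i$, the $\omega_i^+/\Lambda$ and $t_r^+/\Lambda$.

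In each block put $\bar P=P+\dot P$ and $\bar Q=Q+\dot Q$. Equations (4)–(6) give

$$Q\circ\bar P+P\circ\bar Q=2\mu\bar\mu I+2\chi E\circ(E+\dot E)=O(\Lambda^3).\tag{22}$$

Moreover, $\bar P=X^+-\kappa(X^+-S^+)-\dot\kappa(X-S)+O(\Lambda^2)$, with an analogous formula for $\bar Q$. Since $\kappa,\dot\kappa=O(\eta)$,

$$\bar P-X^+\text{ and }\bar Q-S^+\text{ are }O(\eta\Gamma),\text{ with off-diagonal entries }O(t\eta\Gamma).\tag{23}$$

Insert (21) and (23) in (22). The $(1,1)$ entries give $\omega_i^+=o(\Lambda\Gamma)$. The $(2,2)$ entry of block $r$ gives $t_r^+=o(\Lambda\Gamma)$. The remaining entries read

$$\begin{aligned}Q_{12}\operatorname{tr}\bar P+\bar P_{12}\operatorname{tr}Q+P_{12}\operatorname{tr}\bar Q+\bar Q_{12}\operatorname{tr}P&=O(\Lambda^3),\\ Q_{12}\bar P_{12}+Q_{22}\bar P_{22}+P_{12}\bar Q_{12}+P_{22}\bar Q_{22}&=O(\Lambda^3).\end{aligned}$$

Dividing them by $\bar t_{i-1}\bar\lambda_i$ and $\bar t_i\bar\lambda_i$ respectively, we get

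$$\ell_i(T_{i-1}-1)+M_i-M_{i-1}=o(\Gamma)\qquad(1\le i\le r),\tag{24}$$

$$\ell_i(T_i-T_{i-1})+M_i-M_{i-1}=o(\Gamma)\qquad(1\le i<r).\tag{25}$$

Put $\xi=1-T_0=-\Delta t_0/t$. Subtracting (24) from (25) gives $1-T_i=2^i\xi+o(\Gamma)$. Summing (24) then gives $(\ell+N-2)\xi=1+o(\Gamma)$. All the unknowns are thus $O(1)+o(\Gamma)$, whence $\Gamma=O(1)$ and

$$\xi=\frac1{\ell+N-2}+o(1)\le\frac1{N-1}+o(1).\tag{26}$$

By (20) and (24), $\xi$ and $M_1,\dots,M_r$ are bounded below by a positive constant. Also $\Delta X_1=O(t)$, $\Delta X_i=O(t^2)$ for $i\ge2$, and $\Delta S_i=O(t^{N/2})=O(t^4)$.

We next estimate the linear predictions of $W_i$ and $d_i$. From (16), (17), (22) and (23),

$$W_i+\dot W_i=S_i\circ X_i^++X_i\circ S_i^+-W_i=E_i\circ(\Delta X_i+\Delta S_i)+O(\eta)=O(\eta).\tag{27}$$

Let $f=f_i$, and let $g$ be the other unit eigenvector of $P$. Then $g^TQf=2g^T(P\circ Q)f/\operatorname{tr}P=O(\Lambda^2)$, while $\bar Pf=O(t)$. Evaluating (22) on $f$ therefore gives

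$$(f^TQf)(f^T\bar Pf)+\alpha_if^T\bar Qf=O(t\Lambda^2).$$

Here $f^TQf\sim\ell_i\bar\lambda_i$ and $f^T\bar Qf\sim M_i\bar\lambda_i>0$. By (18) and (23),

$$(1+t_{i-1}^2)\,f^T\bar Pf=t_i^+-2t_{i-1}t_{i-1}^++t_{i-1}^2+O(\eta)=d_i+\dot d_i+O(\eta).$$

Using $\alpha_1>0$ and (19), we conclude that

$$d_1+\dot d_1\le O(\eta),\qquad d_i+\dot d_i=O(\eta)\quad(i\ge2).\tag{28}$$

*Part 4: invariance.* Primes denote values after an accepted step of length $\theta$. Then $t'=(1-\theta\xi)t\in[t/2,t)$. The other free variables are $O(t^2)$ after the step, so their moduli are at most $t'$.

Since $d_i$ and $W_i$ are quadratic polynomials, (27) and (28) give

$$d_1'\le(1-\theta)d_1+O(\theta\eta)-\theta^2\xi^2t^2,\qquad Z'\le(1-\theta)Z+O(\theta\eta+\theta^2t^4).\tag{29}$$

In $Z'+t'd_1'$, the negative term of order $\theta^2t^3$ absorbs $O(\theta^2t^4)$. Hence

$$Z'+t'd_1'\le(1-\theta)(Z+td_1)+O(\theta\eta).$$

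Also $\mu'\le(1-\theta)\mu+O(\theta\Lambda^2)$.

For each fixed $\nu\in[1,N-1)$, Bernoulli's inequality and (26) give $t'^\nu\ge(1-\theta)t^\nu+c_\nu\theta t^\nu$ with $c_\nu>0$. Take $\nu=N-5/4$ and $\nu=N-3/2$. As $\Lambda^2=o(\eta)$ and $\eta=o(t^{1/2}\Lambda)$, the last three conditions in (15) are preserved.

For the first condition, (26) gives $\Lambda'\ge\Lambda/3$, which settles the case $\|G\|\le B\Lambda/3$. Otherwise (20) gives $\ell\ge B/(3N)=N/\sigma$. Then $(N-2)\xi\le\sigma$, so $\Lambda'\ge(1-\sigma\theta)\Lambda$. Test (7) now yields $\|G(z')\|\le B\Lambda'$. Thus $z'\in\Omega$.

*Part 5: counting.* Since $\theta\Lambda=O(\Lambda-\Lambda')$, (29) implies

$$(t-t')^2\le d_1-d_1'+O(\Lambda-\Lambda').$$

Let $t^{(k)}$ be the value of $t$ at iteration $k$. Sum this inequality from $j$ to $k-1$, and use $d_1=O(\Lambda)$ and the Cauchy–Schwarz inequality. We obtain

$$\big(t^{(j)}-t^{(k)}\big)^2\le C(k-j)\big(t^{(j)}\big)^{N-2}.$$

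If $t^{(k)}\le t^{(0)}/2$, choose the last $j$ with $t^{(j)}\ge2t^{(k)}$. Then $t^{(j)}<4t^{(k)}$, and so

$$k\ge c_1\big(t^{(k)}\big)^{-(N-4)}.\tag{30}$$

This proves the first bound of the theorem. For the second, Lemma 3.1 gives $W_1=O(\|G\|)$, whereas

$$(W_1)_{12}=\tfrac12t(\omega_1+\lambda_1)\sim\tfrac14Nt^{N-1}.\qquad∎$$

Program (14) does not satisfy the nonsingularity assumption of [1]. A small change in the objective restores it.

**COROLLARY 6.1** Let $r=3$ and $a=1$, and add $\frac12\zeta(t_1+t_2+t_3)$ to the objective of (14), where $\zeta=2^{-j}$. The solution is strictly complementary, and $G$ is smooth there with nonsingular Jacobian. For fixed $\sigma$ and $\gamma$ there is a starting point, independent of $j$, from which every run of Algorithm 4.1 needs $\Omega(2^{4j/7})$ iterations to reach $\|G\|\le2^{-j}$, as $j\to\infty$.

*Proof.* The dual blocks become $\tilde S_i=S_i+\operatorname{diag}(0,\zeta)$, and all free variables still vanish at the solution. There $X_i+\tilde S_i\succ0$, so $G$ is smooth. A null vector of $G'$ satisfies $\tilde S_i\circ\Delta X_i+X_i\circ\Delta S_i=0$. The diagonal entries force $\Delta\omega_i=\Delta t_i=0$ for $i\ge1$. The off-diagonal entries then force $\Delta t_0=0$ and $\Delta\lambda_i=0$.

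Take a starting point from Part 1 above. It still satisfies (15) for small $\zeta$. While $\zeta\le\eta$, the new diagonal term is absorbed in the errors in (16) and (23), so the proof of (30) is unchanged. We now have $W_1=O(\|G\|+\zeta)$.

Hence, for a large constant $C$, both $\zeta\le\eta$ and $\|G\|>\zeta$ hold as long as $t^7\ge C\zeta$. If this phase ends, its last iterate has $t^7<2^7C\zeta$. Apply (30) to that iterate. ∎

### 6.2 Path following

The next bound holds from every starting point and for arbitrary search directions. Here the perturbation itself pushes the iterates against the curved boundary.

**THEOREM 6.2** Let $1\le a<2$ and $B\ge1$, and choose $r\ge3$ with $aN<2(N-1)$. For a sufficiently large integer $H$, add to (14) the scalar variable $X_0=H-t_0\ge0$. The resulting program satisfies Assumption 1.1. Every polygonal line contained in $\mathcal N_a(B)$ that goes from a level $\mu=\mu_0$ to $\mu\le\varepsilon$ has at least

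$$c_0\,\varepsilon^{-(1-a/2)+a/(N-1)}$$

segments, where $c_0>0$, for all $\varepsilon$ sufficiently small in terms of $\mu_0$ and the program.

Letting $r$ grow shows that the exponent in Theorem 5.2 cannot be lowered.

*Proof.* The new dual slack is $S_0=-\lambda_0/2$, and $\lambda_0$ becomes a free variable. Strict feasibility persists, with $\lambda_0=-1$. The unique solution has $X_0=H$, and all free variables vanish there.

By Lemma 3.2(ii), $\mathcal N_a(B)$ is bounded. Its limit points as $\mu\to0$ are optimal, so its points converge to the solution. Below, $\mu$ is small, and $C_B$ denotes a constant independent of $H$.

Let $P_i,Q_i$ now be the blocks of $p',q'$ from Definition 4.1. Since $P_0\to H$, we have $Q_0=O(\mu^2)=o(\kappa)$. From $v_0=S_0+\kappa(X_0-S_0)$ we get

$$|\lambda_0-2H\kappa|\le C_B\kappa.\tag{31}$$

For $i\ge1$, the blocks $P_i,Q_i$ differ from $X_i,S_i$ by $O(\kappa)$, with a constant independent of $H$. Write

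$$P_i=P_{11}gg^T+\operatorname{diag}(0,\pi_i),\qquad g=(1,P_{12}/P_{11})^T.$$

Both terms of $\operatorname{tr}(P_iQ_i)=P_{11}g^TQ_ig+\pi_iQ_{22}$ are nonnegative, so both are $O(\mu^2)$. Thus

$$0\le\pi_i=d_i+O(\kappa),\qquad\pi_i\big(\lambda_i+O(\kappa)\big)=O(\mu^2).\tag{32}$$

The Cauchy–Schwarz inequality gives $(Q_ig)_2^2\le Q_{22}\,g^TQ_ig$. Consequently,

$$|\lambda_{i-1}-2t_{i-1}\lambda_i|\le C_B\big(\kappa+\mu\sqrt{|\lambda_i|}\big).\tag{33}$$

Fix $H\ge2C_B$, and take any sequence in $\mathcal N_a(B)$ with $\mu\to0$. Put

$$T=\max\big\{\kappa^{1/(N-1)},\ |t_i|^{1/2^i}\ (0\le i<r)\big\}.$$

Then $T\to0$, and $\mu^2=o(T^N)$ by the choice of $r$. Downward induction in (33) gives $\lambda_i=O(T^{N-2^i})$. Pass to a subsequence on which

$$t_i/T^{2^i}\to\hat t_i\ \ (i<r),\qquad\lambda_i/T^{N-2^i}\to\hat\lambda_i,\qquad\kappa/T^{N-1}\to\hat\kappa.$$

For $1\le i<r$, (32) and (33) give

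$$\hat\lambda_i=2^{r-i}\hat t_i\cdots\hat t_{r-1},\qquad\hat t_i\ge\hat t_{i-1}^2,\qquad\hat\lambda_i(\hat t_i-\hat t_{i-1}^2)=0.$$

If $\hat t_i>\hat t_{i-1}^2$, then $\hat t_i,\dots,\hat t_{r-1}$ are all positive. So $\hat\lambda_i>0$, a contradiction. Hence $\hat t_i=\hat t_0^{2^i}$ and $\hat\lambda_1=\frac12N\hat t_0^{N-2}$. By (31), (33) and the definition of $T$,

$$H\hat\kappa\le N\hat t_0^{N-1}\le3H\hat\kappa,\qquad\max\{\hat\kappa,|\hat t_0|\}=1.$$

Thus $\hat\kappa$ and $\hat t_0$ are positive. Since the sequence was arbitrary, $t_0/\mu^{a/(N-1)}$ lies between two positive constants for small $\mu$, and $\lambda_1/\kappa\to\infty$. Now (32) and $a\ge1$ give

$$d_1=O(\kappa+\mu^2/\kappa)=O(\mu^{2-a}).$$

Choose a large constant $C_1$. Take a piece of the polygonal line that joins the levels $C_1\varepsilon$ and $\varepsilon$ and stays between them. Along it, $t_0$ changes by at least $c_1\varepsilon^{a/(N-1)}$.

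On each segment, the value of $d_1$ at the midpoint exceeds the mean of its endpoint values by $(\Delta t_0)^2/4$. Hence $|\Delta t_0|=O(\varepsilon^{1-a/2})$ on every segment of this piece, and the bound follows. ∎

## 7. Conclusions

Under strict feasibility and full row rank alone, the algorithms studied here need not converge linearly. With the smoothing function of [1], the best worst-case iteration exponent is $1$ for Algorithm 4.1, and $1/2$ for straight-step path following in $\mathcal N_1(B)$ with $B\ge2r$.

Linear convergence is recovered by perturbing with $\mu^2$ in place of $\mu$ and aiming each Newton step at a nearby point of the path. Theorems 6.1 and 6.2 show that neither change suffices alone.

Some cases remain open. Theorem 5.1 uses prescribed short steps, so backtracking may be slower still. Theorem 6.1 concerns an open set of starting points with small $\mu_0$, and it does not cover nonmonotone tests or constant forcing terms. In Theorem 6.2 the program depends on the width $B$, and whole segments must remain in the neighborhood.

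## References

1. L. Fang, A new inexact non-interior continuation algorithm for second-order cone programming.
2. J.V. Burke, S. Xu, The global linear convergence of a noninterior path-following algorithm for linear complementarity problems, Math. Oper. Res., 23 (1998), 719–734.
3. X. Chen, P. Tseng, Non-interior continuation methods for solving semidefinite complementarity problems, Math. Program., 95 (2003), 431–474.
4. L. Qi, D. Sun, G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, Math. Program., 87 (2000), 1–35.
5. M. Fukushima, Z.-Q. Luo, P. Tseng, Smoothing functions for second-order-cone complementarity problems, SIAM J. Optim., 12 (2001), 436–460.
6. Z.H. Huang, J. Han, D. Xu, L. Zhang, The non-interior continuation methods for solving the $P_0$ function nonlinear complementarity problem, Sci. China Ser. A, 44 (2001), 1107–1114.
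7. J. Tang, G. He, L. Fang, A new non-interior continuation method for second-order cone programming, J. Numer. Math. (2013), doi:10.1515/jnum-2013-0012.
8. K. Hotta, M. Inaba, A. Yoshise, A complexity analysis of a smoothing method using CHKS-functions for monotone linear complementarity problems, Comput. Optim. Appl., 17 (2000), 183–201.
9. Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376 (2026).
10. R.D.C. Monteiro, T. Tsuchiya, Polynomial convergence of primal-dual algorithms for the second-order cone program based on the MZ-family of directions, Math. Program., 88 (2000), 61–83.
11. S. Pougkakiotis, J. Gondzio, An interior point-proximal method of multipliers for convex quadratic programming, Comput. Optim. Appl., 78 (2021), 307–351.
12. M. Cummins, M. Santamaria, B. O'Donoghue, Strongly monotone central path equations for quadratic cone programs, arXiv:2611.18403 (2026).
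13. J.F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim., 10 (2000), 1228–1248.
14. N. Maratos, Exact penalty function algorithms for finite dimensional and control optimization problems, PhD thesis, University of London, 1978.
15. X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom., 2 (2018), 140–178.
16. M. Shida, S. Shindoh, M. Kojima, Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP, SIAM J. Optim., 8 (1998), 387–396.
17. H. Araki, S. Yamagami, An inequality for Hilbert–Schmidt norm, Comm. Math. Phys., 81 (1981), 89–96.
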